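# PCL-Indexability of Restless Bandits with Setup Costs: A Counterexample, and a Short Proof for Skip-Free Projects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Niño-Mora (2005) states that a PCL-indexable restless project remains PCL-indexable when a setup cost is added. We show that this is false as stated. For every discount factor above 1/2 and every positive setup cost, there is a four-state project that satisfies the hypothesis and is not even indexable once the setup cost is added. We then give a short, self-contained proof of the theorem's full conclusion under one added assumption: resting raises the state by at most one, and working lowers it by at most one. This class includes the finite birth–death projects. Neither jump bound can be raised to two.

**Keywords.** restless bandits, setup costs, indexability, partial conservation laws, hysteresis

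## 1 Introduction

In the *restless bandit problem*, a server divides its effort among several projects. Each project is a finite Markov decision process with actions $a=1$ (work) and $a=0$ (rest), transition matrices $P^a$, one-period costs $h^a$, and discount factor $0<\beta<1$. We consider projects that also incur a *setup cost* $d>0$ whenever work follows rest.

An *index policy* gives the server to a project whose current state has the largest index. The indices of Gittins [1] and Whittle [2], and the *marginal productivity index (MPI)* that extends them, come from studying one project in isolation. A restless project need not have such an index. Niño-Mora [3,4] gave sufficient conditions based on *partial conservation laws (PCLs)*. Theorem 3 of [5], the main result there, asserts that these conditions survive the addition of a setup cost. With $\mathscr F$ the threshold policies and $\widehat{\mathscr F}$ the policies with two ordered thresholds, the assertion is the following.

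**Claim.** *PCL$(\mathscr F)$-indexability of a project implies its PCL$(\widehat{\mathscr F})$-indexability under a setup cost.*

The Claim is false (Theorem 1), so it cannot be proved at full strength. Our positive result is narrower. Theorem 3 proves the whole conclusion of the Claim for projects that are *skip-free*, meaning that

$$P^0(i,j)=0\ \text{ for } j>i+1,\qquad P^1(i,j)=0\ \text{ for } j<i-1. \tag{1}$$

No irreducibility, convexity or stochastic monotonicity is required. The proof rests on a three-term identity for the value of being set up. It uses only the Bellman criterion and contraction, and no theorem about PCLs.

The extended abstract [5] contains no proofs. It refers to a technical report that we have not seen, which may make further assumptions. Its Theorem 2 mentions "work regularity conditions", which it does not define and which the Claim does not assume. Example 1 below shows that the Claim can fail even when the conclusion of that theorem holds.

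The closest earlier work concerns projects that are frozen while resting. Asawa and Teneketzis [6] introduced an index for these, and Niño-Mora [7] analysed it through PCLs, using arbitrary active sets in place of thresholds. Proposition 1 recovers their PCL-indexability in a few lines. Optimality of hysteretic policies for queues was established in [8,9,10] under structural conditions on the costs, such as submodularity.

Several of our ingredients are known. When the dynamics do not depend on the mode, two-mode switching is related to a double obstacle problem for the difference of the value functions [11,12]. Fundamental solutions for each mode are used for one-dimensional diffusions in [13]. Our three-term operator is, up to scaling, the classical tridiagonal inverse of a single-pair matrix [14]. Lemmas 1 and 2 are versions of standard PCL facts (see [4] and [15, Sect. 5]), which we reprove. The step we have not found elsewhere is Lemma 3, which yields a single obstacle problem although the dynamics depend on the action.

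## 2 Indexability and the PCL conditions

### 2.1 Projects and optimal policies

The state space is $N\triangleq\{0,\dots,n\}$. The project must rest in state $0$, and the other states are *controllable*. For states $j,k$, we write $[j,k]$ for $\{j,\dots,k\}$.

A stationary policy is identified with the set $S$ of states where it works. Let $f^S(i)$ and $g^S(i)$ be its expected discounted cost and work from state $i$. When work is paid a *wage* $\nu\in\mathbb R$, the policy has net reward $V^S\triangleq-f^S-\nu g^S$. It is *optimal* if it maximizes net reward from every state. Put

$$T^0x\triangleq-h^0+\beta P^0x,\qquad T^1_\nu x\triangleq-h^1-\nu+\beta P^1x .$$

At a controllable state, the *advantage* of working under $S$ is

$$T^1_\nu V^S-T^0V^S=c^S-\nu w^S,$$

where the *marginal workload* and *marginal cost* are

$$w^S\triangleq 1+\beta(P^1-P^0)g^S,\qquad c^S\triangleq h^0-h^1+\beta(P^0-P^1)f^S .$$

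We use two standard facts.

* *Bellman criterion* [16, Ch. 6]. The policy $S$ is optimal iff its advantage is nonnegative on $S$ and nonpositive at the other controllable states.
* *Comparison.* Let $Q\ge0$ have row sums less than $1$. If $x\ge Qx$ on a set of states and $x\ge0$ off that set, then $x\ge0$. (Consider a negative minimum of $x$.) In particular, the corresponding linear boundary problems have unique solutions.

The project is *indexable* if each controllable state $i$ has an index $\nu^*(i)$ such that working there is optimal iff $\nu\le\nu^*(i)$, and resting is optimal iff $\nu\ge\nu^*(i)$.

### 2.2 PCL-indexability and index calculation

Let $\mathscr G$ be a family of active sets. The *adaptive-greedy algorithm* starts from the set of all controllable states. Given the current set $S\neq\emptyset$, it minimizes

$$\nu^S(i)\triangleq c^S(i)/w^S(i)$$

over the states $i\in S$ with $S\setminus\{i\}\in\mathscr G$. It outputs the minimum and deletes a minimizer. Following [17, Def. 3], the project is *PCL$(\mathscr G)$-indexable* if:

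(i) $w^S(i)>0$ for every $S\in\mathscr G$ and every controllable $i$;

(ii) the outputs of the algorithm are nondecreasing.

Such a project is indexable, the outputs are its MPI, and every wage has an optimal policy in $\mathscr G$ [17, Thm. 1]. We use this implication only in Example 1.

The threshold family is $\mathscr F\triangleq\{S_0,\dots,S_n\}$, with $S_k\triangleq[k+1,n]$. We write $g_k,w_k,c_k,V_k^\nu$ for the quantities attached to $S_k$. For this family, (i) and (ii) are exactly the conditions of [5]:

$$w_k(i)>0\quad(0\le k\le n,\ 1\le i\le n),\qquad \nu_1\le\dots\le\nu_n, \tag{2}$$

where $\nu_k\triangleq c_{k-1}(k)/w_{k-1}(k)$.

## 3 Projects with setup costs

### 3.1 The augmented project

With a setup cost, the state becomes $(a,i)$, where $a$ is the previous action. The policy $(S^0,S^1)$ works at $(a,i)$ iff $i\in S^a$, and

$$\widehat{\mathscr F}\triangleq\{(S^0,S^1): S^0\subseteq S^1,\ S^0,S^1\in\mathscr F\}.$$

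Let $u(i)$ and $v(i)$ be the policy's net rewards from $(0,i)$ and $(1,i)$. Then

$$u=\begin{cases}T^1_\nu v-d&\text{on }S^0\\ T^0u&\text{off }S^0,\end{cases}\qquad\quad v=\begin{cases}T^1_\nu v&\text{on }S^1\\ T^0u&\text{off }S^1.\end{cases} \tag{3}$$

The advantage at $(1,i)$ is $(T^1_\nu v-T^0u)(i)$, and the advantage at $(0,i)$ is smaller by $d$. If $g^a(i)$ is the discounted work from $(a,i)$, both states have marginal workload

$$w(i)=1+\beta P^1g^1(i)-\beta P^0g^0(i). \tag{4}$$

### 3.2 Counterexamples

**Theorem 1.** *Let $1/2<\beta<1$ and $d>0$. There is a four-state PCL$(\mathscr F)$-indexable project, with positive marginal workloads under every active set, which under setup cost $d$ violates condition (i) for $\widehat{\mathscr F}$ and is not indexable.*

*Proof.* Take the following deterministic transitions and action-independent costs.

| state $i$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
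| next state under rest | 2 | 3 | 2 | 3 |
| next state under work | – | 0 | 2 | 2 |
| cost $h(i)$ | $d+d/(2\beta)$ | 0 | 0 | $d$ |

*Without the setup cost.* For any $S$, put $y=g^S(2)$. Then $g^S(0)=\beta y$ and $g^S(3)\le1+\beta y$, so

$$w^S(1)\ge1-\beta,\qquad w^S(2)=1,\qquad w^S(3)\ge(1-\beta)(1+\beta y).$$

Whenever $3\in S$, we have $f^S(i)=h(i)$ for $i=0,2,3$. Also $w_0(1)=w_2(3)=1-\beta$. Therefore

$$\nu_1=-\frac{d}{2(1-\beta)}\ <\ \nu_2=0\ <\ \nu_3=\frac{\beta d}{1-\beta},$$

and (2) holds.

*With the setup cost.* Consider the policy $(\{3\},\{2,3\})\in\widehat{\mathscr F}$. Working in state 1 leads to state 0, and the project then rests forever. Resting in state 1 leads to state 3, and the project then works forever. Hence

$$w(1)=1-\frac{\beta}{1-\beta}<0,$$

which violates (i).

Now take $\nu=-(1-\beta)t$ with $0\le t\le d$, and let $u,v$ be the optimal net rewards. In the absorbing state 2, $v(2)=t$ and $u(2)=\max\{0,t-d\}=0$. It follows that

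$$v(0)=-h(0),\qquad u(3)=\max\Big\{-\frac d{1-\beta},\ t-2d\Big\}=t-2d .$$

The optimal advantage at $(1,1)$ is thus

$$(1-\beta)t+\beta v(0)-\beta u(3)=(2\beta-1)\Big(\frac d2-t\Big).$$

So resting is the only optimal action there at wage $-(1-\beta)d$, while working is the only optimal action at the higher wage $0$. No index exists. ∎

Since indexability itself fails, no other choice of policy family rescues the Claim. The decisive inequalities are strict, so by continuity the example can be perturbed to make all transition probabilities positive. Subtracting a constant from $h^1$ makes the two wages positive.

In this example, working obeys (1) and resting raises the state by at most two. The next example treats the other half of (1).

**Example 1.** Let $0<\beta<1$, $n=2$ and $P^0=I$. Work keeps state 1 fixed and sends state 2 to state 0. The costs are $h(0)=h(1)=0$ and $h(2)=(1-\beta)d/2$. All marginal workloads are at least $1-\beta$, and $\nu_1=0<\nu_2=\beta d/2$. So (2) holds.

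With the setup cost, working is strictly optimal at $(0,1)$ when $\nu<\beta d-d$. Resting is strictly optimal at $(0,2)$ when $\nu>\beta d/2-d$. Between these wages, every optimal stationary policy has $S^0=\{1\}\notin\mathscr F$. The project is therefore not PCL$(\widehat{\mathscr F})$-indexable, although (i) holds by Proposition 1 below.

### 3.3 A criterion for PCL-indexability

**Lemma 1.** *Suppose that the augmented project satisfies (i) for $\widehat{\mathscr F}$, and that every wage has an optimal policy in $\widehat{\mathscr F}$. Then it is PCL$(\widehat{\mathscr F})$-indexable. The same holds if $\mathscr F$ is replaced by the family of all subsets of $[1,n]$.*

*Proof.* Regard $S\in\widehat{\mathscr F}$ as a set of controllable augmented states. By (i) and the Bellman criterion, $S$ is optimal exactly when

$$\max_{x\notin S}\nu^S(x)\le\nu\le\min_{x\in S}\nu^S(x).$$

This interval is nonempty for the algorithm's initial set. Suppose it is nonempty for the current set $S\ne\emptyset$, and let $\lambda$ be its right endpoint.

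Finitely many such closed intervals cover $\mathbb R$, so some $R\in\widehat{\mathscr F}$ is optimal for $\lambda\le\nu\le\lambda+\varepsilon$, with $\varepsilon>0$. At wage $\lambda$, the optimal policies $R$ and $S$ have the same advantage $\Delta$. The advantage of $R$ decreases strictly with the wage, so $R=\{\Delta>0\}$. Hence $R\subseteq S$, and $S\setminus R$ is the nonempty set of $x\in S$ with $\nu^S(x)=\lambda$.

One of these states can be deleted without leaving $\widehat{\mathscr F}$. Take $(0,\min(S^0\setminus R^0))$ if $S^0\ne R^0$, and $(1,\min(S^1\setminus R^1))$ otherwise. So the algorithm outputs $\lambda$ and deletes a state with zero advantage at $\lambda$. The new set is still optimal at $\lambda$, so its right endpoint is at least $\lambda$. Induction gives (ii). ∎

For arbitrary active sets this settles two cases at once. The first is due to Niño-Mora [7]. The second uses the familiar small-discount bound (cf. [3,18]) and shows that Theorem 1 does not extend to $\beta<1/2$.

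**Proposition 1.** *Replace $\mathscr F$ by the family of all subsets of $[1,n]$. If $P^0=I$, or if $\beta<1/2$, the project with setup costs is PCL$(\widehat{\mathscr F})$-indexable.*

*Proof.* If $\Delta(i)$ is the optimal advantage at $(1,i)$, then $(\{\Delta>d\},\{\Delta>0\})\in\widehat{\mathscr F}$ is optimal. For any policy, put $y=1+\beta P^1g^1\ge1$ in (4). If $P^0=I$, then $g^0(i)\in\{0,y(i)\}$, so $w\ge(1-\beta)y>0$. If $\beta<1/2$, then $w\ge1-\beta/(1-\beta)>0$. Apply Lemma 1. ∎

## 4 PCL-indexability for a skip-free project with setup costs

In this section $\mathscr F$ is the threshold family, and (1) and (2) hold.

### 4.1 A three-term identity

Call $x$ *$a$-harmonic* on a set if $x=\beta P^ax$ there. Let $e_k(i)\triangleq\mathbb E_i[\beta^{\tau_k}]$, where $\tau_k$ is the hitting time of $k$ when the project rests below $k$ and works above $k$. Thus $e_k(k)=1$, and $e_k$ is 0-harmonic below $k$ and 1-harmonic above $k$. By (1), the equations on either side of $k$ involve no state on the other side. Uniqueness therefore gives

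$$\begin{aligned}x\text{ is 0-harmonic below }k\ &\Longrightarrow\ x=x(k)e_k\text{ on }[0,k],\\ x\text{ is 1-harmonic above }k\ &\Longrightarrow\ x=x(k)e_k\text{ on }[k,n].\end{aligned} \tag{5}$$

**Lemma 2.** *Let $1\le k\le n$.*

*(a) There is $\omega_k>0$ such that $V^\nu_{k-1}-V^\nu_k=\omega_k(\nu_k-\nu)e_k$ for all $\nu$.*

*(b) Let $x$ be a convex combination of $V^\nu_{k-1}$ and $V^\nu_k$. If $\nu\ge\nu_k$, then $T^1_\nu x\le x$ on $[1,k]$. If $\nu\le\nu_k$, then $T^0x\le x$ on $[k,n]$.*

*Proof.* (a) By (5), the difference equals $se_k$ for some $s$. Evaluating at $k$ gives

$$s=w_{k-1}(k)(\nu_k-\nu)+s\,\beta P^0e_k(k),$$

and $\beta P^0e_k(k)<1$.

(b) By (a), the policies $S_{k-1}$ and $S_k$ have the same advantage $A_k$ at wage $\nu_k$, and $A_k(k)=0$. By (2),

$$A_{k+1}=c_k-\nu_{k+1}w_k\le c_k-\nu_kw_k=A_k\qquad(k<n).$$

Comparing with $A_i(i)=0$ shows that $A_k\le0$ on $[1,k]$ and $A_k\ge0$ on $[k,n]$.

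Advantages decrease with the wage. So both policies have nonpositive advantage on $[1,k]$ if $\nu\ge\nu_k$, and nonnegative advantage on $[k,n]$ if $\nu\le\nu_k$. This proves (b) for $x=V^\nu_{k-1}$ and $x=V^\nu_k$, since $x(i)$ is then one of $T^0x(i)$ and $T^1_\nu x(i)$. The operators are affine, so (b) follows for convex combinations. ∎

For $0\le k<n$, put $\alpha_k\triangleq e_{k+1}(k)$ and $\gamma_k\triangleq e_k(k+1)$. Put $\alpha_n=\gamma_n=0$ and $\theta_k\triangleq\alpha_k\gamma_k\le\beta^2$. For $1\le k\le n$, define

$$D_kx\triangleq x(k)-p_kx(k-1)-q_kx(k+1),$$

where

$$p_k\triangleq\frac{\gamma_{k-1}(1-\theta_k)}{1-\theta_{k-1}\theta_k}\ge0,\qquad q_k\triangleq\frac{\alpha_k(1-\theta_{k-1})}{1-\theta_{k-1}\theta_k}\ge0 .$$

Terms with the coefficient $q_n=0$ are omitted. The coefficients are chosen so that

$$D_kx=0\quad\text{if $x$ is 0-harmonic on $[0,k]$, or 1-harmonic on $[k,n]$.} \tag{6}$$

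Indeed, for $k<n$, (5) makes $(x(k-1),x(k),x(k+1))$ a multiple of $(\alpha_{k-1}\alpha_k,\alpha_k,1)$ in the first case, and of $(1,\gamma_{k-1},\gamma_{k-1}\gamma_k)$ in the second. Substitution gives (6). For $k=n$, the two cases give $x=0$ and $x(n)=p_nx(n-1)$. Substitution also gives

$$D_ke_k=\frac{(1-\theta_{k-1})(1-\theta_k)}{1-\theta_{k-1}\theta_k}>0. \tag{7}$$

Finally, put

$$\rho_k\triangleq1-p_k-q_k,\qquad z_k\triangleq\frac{\nu_k-\nu}{1-\beta}.$$

**Lemma 3.** *If $x=T^0x$ on $[0,k]$ and $y=T^1_\nu y$ on $[k,n]$, then $D_k(y-x)=\rho_kz_k$. In particular,*

$$D_k(V^\nu_{k-1}-V^\nu_k)=\rho_kz_k. \tag{8}$$

*Moreover, $\rho_k>0$.*

*Proof.* Let $W=V^{\nu_k}_{k-1}=V^{\nu_k}_k$. Then $x-W$ is 0-harmonic on $[0,k]$, and $y-W-z_k\mathbf 1$ is 1-harmonic on $[k,n]$. By (6), $D_k(y-x)=z_kD_k\mathbf 1=\rho_kz_k$. Comparing (8) with Lemma 2(a) gives $\rho_k=(1-\beta)\omega_kD_ke_k>0$. ∎

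Every policy in $\widehat{\mathscr F}$ has the form $(S_m,S_\ell)$ with $\ell\le m$. By (3) and Lemma 3, its *value of being set up*, $\varphi=v-u$, satisfies

$$\varphi=0\text{ on }[0,\ell],\qquad D_k\varphi=\rho_kz_k\ \text{ for }\ell<k\le m,\qquad\varphi=d\text{ on }[m+1,n]. \tag{9}$$

Since $p_k+q_k<1$, these equations determine $\varphi$.

### 4.2 Positive marginal workloads

**Theorem 2.** *For a skip-free PCL$(\mathscr F)$-indexable project with a setup cost, every policy in $\widehat{\mathscr F}$ has positive marginal workloads.*

*Proof.* Fix the policy $(S_m,S_\ell)$.

*States $\ell<i\le m$.* Take coefficients of $-\nu$ in (9). The function $g^1-g^0$ vanishes outside $[\ell+1,m]$, and inside it satisfies $D_k(g^1-g^0)=\rho_k/(1-\beta)>0$. By comparison it is nonnegative, and the equation then makes it positive on $[\ell+1,m]$. There it equals $w$, by (4).

For the other states we need two observations. First, $g^0\le g^1$ gives $g^1\le\beta P^0g^1$ on $[0,\ell]$ and $g^0\ge1+\beta P^1g^0$ above $m$. Comparison with the equations for $g_\ell$ and $g_m$ yields

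$$g_m\le g^0\le g^1\le g_\ell. \tag{10}$$

Second, by (2), every convex combination $\bar g$ of $g_\ell$ and $g_m$ satisfies

$$\begin{aligned}\bar g&\le1+\beta P^1\bar g&&\text{on }[1,n],\text{ strictly on }[1,\ell],\\ \bar g&\ge\beta P^0\bar g&&\text{on }[0,n],\text{ strictly on }[m+1,n].\end{aligned} \tag{11}$$

*States $1\le i\le\ell$.* By (10), choose $\bar g$ with $\bar g(\ell)=g^1(\ell)$. Since $g^1=g^0$ on $[0,\ell]$, (1) shows that $g^1-\bar g$ is 0-harmonic below $\ell$. By (5), it vanishes on $[0,\ell]$. Above $\ell$, (11) gives $g^1-\bar g\ge\beta P^1(g^1-\bar g)$, so $g^1\ge\bar g$ everywhere. Hence

$$w(i)=1+\beta P^1g^1(i)-g^1(i)\ge1+\beta P^1\bar g(i)-\bar g(i)>0 .$$

*States $i>m$.* Choose $\bar g$ with $\bar g(m+1)=g^0(m+1)$. In the same way, $\bar g-g^0$ is 1-harmonic above $m+1$, so it vanishes on $[m+1,n]$. On $[0,m]$, (11) gives $\bar g-g^0\ge\beta P^0(\bar g-g^0)$, so $\bar g\ge g^0$ everywhere. Hence

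$$w(i)=g^0(i)-\beta P^0g^0(i)\ge\bar g(i)-\beta P^0\bar g(i)>0 .\qquad∎$$

### 4.3 The main result

**Theorem 3.** *A skip-free PCL$(\mathscr F)$-indexable project is PCL$(\widehat{\mathscr F})$-indexable under every setup cost $d>0$.*

*Proof.* By Lemma 1 and Theorem 2, it suffices to fix $\nu$ and find an optimal policy in $\widehat{\mathscr F}$.

*Choice of the thresholds.* Since $p_k+q_k<1$, the contraction principle gives a function $\varphi$ with $\varphi(0)=0$ and

$$\varphi(k)=\min\Big\{d,\ \big(p_k\varphi(k-1)+q_k\varphi(k+1)+\rho_kz_k\big)^+\Big\},\qquad1\le k\le n.$$

Thus $0\le\varphi\le d$ and, for $k\ge1$,

$$\varphi(k)>0\ \Rightarrow\ D_k\varphi\le\rho_kz_k,\qquad\quad\varphi(k)<d\ \Rightarrow\ D_k\varphi\ge\rho_kz_k. \tag{12}$$

The function $\varphi$ is nondecreasing. Otherwise, take a maximal run of consecutive states with $\varphi(j)>\dots>\varphi(k)$, where $j<k$. Then $j\ge1$ is a local maximum with $\varphi(j)>0$, so $\rho_j\varphi(j)\le D_j\varphi\le\rho_jz_j$. Likewise $k$ is a local minimum with $\varphi(k)<d$, so $\rho_k\varphi(k)\ge D_k\varphi\ge\rho_kz_k$. Hence $z_j\ge\varphi(j)>\varphi(k)\ge z_k$, contradicting $\nu_j\le\nu_k$.

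Let $\ell$ be the last state with $\varphi=0$, and $m\ge\ell$ the last state with $\varphi<d$. By (12), $\varphi$ solves (9). So the net rewards of $(S_m,S_\ell)$ satisfy $v-u=\varphi$. We will show that

$$T^1_\nu v\le v\ \text{ on }[1,n],\qquad T^0u\le u\ \text{ on }[0,n]. \tag{13}$$

Since $0\le v-u\le d$, these imply $T^1_\nu v-d\le u$ and $T^0u\le v$. No action then improves on the policy, so it is optimal by the Bellman criterion.

*The first inequality in (13).* Equality holds above $\ell$, so assume $\ell\ge1$. Since $v=u$ on $[0,\ell]$, (1) and (3) give $v=T^0v$ below $\ell$. By (5), $v-V^\nu_\ell$ is a multiple of $e_\ell$. Also $u-V^\nu_\ell$ is 0-harmonic on $[0,\ell]$, so (6) gives

$$D_\ell(v-V^\nu_\ell)=D_\ell\varphi=-q_\ell\varphi(\ell+1)\le0.$$

With (8) and (12), this yields

$$D_\ell(V^\nu_{\ell-1}-V^\nu_\ell)=\rho_\ell z_\ell\ \le\ D_\ell(v-V^\nu_\ell)\ \le\ 0 .$$

Both differences are multiples of $e_\ell$, so by (7) $v$ is a convex combination of $V^\nu_{\ell-1}$ and $V^\nu_\ell$. The same display gives $\nu\ge\nu_\ell$. By Lemma 2(b), $T^1_\nu v\le v$ on $[1,\ell]$.

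*The second inequality in (13).* Equality holds on $[0,m]$, so assume $k\triangleq m+1\le n$. Put $\mu=\nu+(1-\beta)d$ and $y=v-d$. On $[k,n]$ we have $u=y=T^1_\mu y$, so (1) gives $u=T^1_\mu u$ above $k$. By (5), $V^\mu_{k-1}-u$ is a multiple of $e_k$. Also $V^\mu_{k-1}-y$ is 1-harmonic on $[k,n]$, so (6) gives

$$D_k(V^\mu_{k-1}-u)=D_k(\varphi-d\mathbf 1)=p_k\big(d-\varphi(k-1)\big)\ge0.$$

With (12), and (8) at wage $\mu$, this yields

$$0\ \le\ D_k(V^\mu_{k-1}-u)\ \le\ \rho_k(z_k-d)=D_k(V^\mu_{k-1}-V^\mu_k).$$

As before, $u$ is a convex combination of $V^\mu_{k-1}$ and $V^\mu_k$, and $\mu\le\nu_k$. By Lemma 2(b), $T^0u\le u$ on $[k,n]$. ∎

The examples of Section 3.2 show that Theorem 3 becomes false if either bound in (1) is relaxed to allow jumps of size two.
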